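# A Square-Root Law for Demyanov-Type Dual Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the calls needed to solve a Lagrangian dual when each call returns the full ε-subdifferential together with the intercepts of its cuts. If the initial Frank–Wolfe gap is at most Γ, then ⌈√(Γ/ε)⌉ calls give an exact solution, for every ε > 0. In sufficiently high dimension not one call can be saved, even with randomization and exact line searches. For an M-Lipschitz dual with a solution in a Euclidean ball of radius R, the best dimension-free count has order (MR/ε)^{2/5}. The ascent algorithm of Lawphongpanich and Hearn can need order Γ/ε iterations with only two multipliers.

## 1. INTRODUCTION

Lawphongpanich and Hearn (1987) turned generalized linear programming into an ascent method for the Lagrangian dual function $L$. Following Demyanov and Malozemov (1974), their method collects the set $X_\varepsilon(u)$ of all ε-optimal solutions of the subproblem. It then takes a direction from a linear program and performs an exact line search. They showed that $X_\varepsilon(u)$ generates a subset of the ε-subdifferential, and they gave a convergence theorem, without a rate, for a suitably chosen ε. They closed by remarking that such methods should in general be expected to give ε-optimal solutions, perhaps in finitely many iterations.

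We know of two kinds of dimension-free counts for such information. The ε-ascent principle of Bertsekas and Mitter (1973) gains ε per iteration, so it reaches an ε-optimal point from an initial error Δ in Δ/ε iterations. Next, if $L$ is $M$-Lipschitz, then $X_\varepsilon(u)$ determines $L$ on a Euclidean ball of radius $r=\varepsilon/(2M)$. With an oracle for such balls and a solution within distance $R$, Carmon et al. (2020) showed that approximate optimization takes $(R/r)^{2/3}$ calls, up to logarithms. Repeated optimization over balls gives an exact solution in $\lceil (R/r)^2\rceil$ calls (Gruntkowska et al., 2025), and this order is sharp for that method (Richtárik and Li, 2026).

In this paper, we determine how far these counts can be improved. We let each call return the *cap*, that is, the full ε-subdifferential with the intercepts of its cuts. Let Γ bound the initial Frank–Wolfe gap over the simplex defined by a Slater point. The upper bounds below hold in every dimension, and the lower bounds hold in sufficiently high dimension.

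* After $n\le\sqrt{\Gamma/\varepsilon}$ calls, the best error that can be guaranteed is exactly $(\sqrt\Gamma-n\sqrt\varepsilon)^2$. An exact solution takes exactly $\lceil\sqrt{\Gamma/\varepsilon}\,\rceil$ calls in the worst case.
* If the initial error is also at most $\Delta\le\Gamma/4$, the count has order $\min\{\Delta/\varepsilon,\sqrt{(\Delta/\varepsilon)\ln(\Gamma/\Delta)}\}$, once this quantity is at least 8.
* For $M$-Lipschitz duals with a solution in an $\ell_p$ ball of radius $R$, where $2\le p<\infty$ is fixed, the count has order $(MR/\varepsilon)^{p/(2p+1)}$ as $MR/\varepsilon\to\infty$. The Euclidean exponent is 2/5. Below a constant multiple of this count, caps give the same worst-case order of error as single subgradients. Above another constant multiple, they give an exact solution.

We also show that two features of the 1987 algorithm each prevent the square root: the use of a discrete set $X_\varepsilon(u)$, and the exact line search. All counts concern calls and not arithmetic; a cap may be expensive to compute.

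Section 2 fixes the notation. Section 3 describes a direction finding problem and its step, and Section 4 proves the upper bounds. Section 5 contains the lower bounds, and Section 6 returns to the 1987 algorithm.

## 2. PRELIMINARIES

Let $X$ be nonempty and compact, and let $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ be continuous. The primal and dual problems are

**P1:** $\quad\min\{f(x): g(x)\le b,\ x\in X\}$,

**D1:** $\quad L^*=\max\{L(u):u\ge0\}$, where $L(u)=\min_{x\in X}\{f(x)+u[g(x)-b]\}$.

Each $x$ defines an affine function $u\mapsto f(x)+u[g(x)-b]$. Let $C$ be the convex hull of these functions, and call its elements *columns*. Then $C$ is compact and $L(u)=\min_{z\in C}z(u)$. Every nonempty compact convex set of affine functions arises in this way, with $X=C$. If $C$ is a polytope, this choice makes (P1) a linear program. We write $[u]_j$ for the $j$-th component of $u$.

Fix ε > 0. The set $X_\varepsilon(u)$ consists of the $x\in X$ whose column is at most $L(u)+\varepsilon$ at $u$. The cap is
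$$C_\varepsilon(u)=\{z\in C: z(u)\le L(u)+\varepsilon\},$$
and $C_0(u)$ denotes the set of columns active at $u$.

We use the minimax theorem for a biaffine function on two convex sets, one of them compact (Sion, 1958). It shows that an affine function majorizes $L$ if and only if it majorizes some column. Hence the slopes of the columns in $C_\varepsilon(u)$ form exactly
$$\partial_\varepsilon L(u)=\{h: L(v)\le L(u)+h(v-u)+\varepsilon\ \text{ for all } v\in\mathbb R^m\}.$$
When $X=C$, the set $X_\varepsilon(u)$ is the cap. When $X$ is discrete, it may generate only part of the cap.

For a compact convex set $K$ and $u\in K$, put $L_K^*=\max_K L$ and
$$G_K(u)=\min_{z\in C_0(u)}\ \max_{v\in K}\ z(v)-L(u).$$
This is the Frank–Wolfe gap, or gap function (see Hearn, 1982). It satisfies $G_K(u)\ge L_K^*-L(u)\ge0$.

Let $z_0$ be the column of a point $x_0$ with $g(x_0)<b$. For $u\ge 0$, the *Slater simplex*
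$$K(u)=\{v\ge0: z_0(v)\ge L(u)\}$$
is compact and contains $u$ and all solutions of (D1).

In this notation, the 1987 algorithm finds a solution $v_k$ of

**DF1:** $\quad w_k=\max_{v\in F_k}\ \min\{[g(x)-b](v-u_k): x\in X_\varepsilon(u_k)\}$.

Here $F_k$ is $K(u_k)$ intersected with the constraints $z(v)\ge L(u_k)$ for some stored columns $z$. Thus
$$\{v\ge0:L(v)\ge L(u_k)\}\subseteq F_k\subseteq K(u_k).\tag{2.1}$$
The algorithm stops if $w_k\le0$. Otherwise $u_{k+1}$ maximizes $L$ on the segment from $u_k$ to $v_k$. With ε = 0 and no stored columns, the value of (DF1) is $G_{K(u_k)}(u_k)$.

## 3. A DIRECTION FINDING PROBLEM AND ITS STEP

At a point $u\in K$, consider the following problem, which keeps the intercepts that (DF1) discards:

**DF2:** $\quad W=\max_{v\in K}\ \min_{z\in C_\varepsilon(u)}z(v)$.

Let $\bar v$ be a solution. By the minimax theorem, some $\bar z\in C_\varepsilon(u)$ satisfies
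$$\bar z(v)\le W\quad\text{for all }v\in K.\tag{3.1}$$

For $e\ge0$, let $\phi(e)=\min\{z(\bar v): z\in C,\ z(u)\le L(u)+e\}$. This function is finite, convex and nonincreasing, and $\phi(\varepsilon)=W$. Let $-\mu$ be its left derivative at ε. The cap determines φ on $[0,\varepsilon]$, so it determines $\mu\ge0$.

Convexity gives $\phi(e)\ge W-\mu(e-\varepsilon)$ for all $e\ge0$. Taking $e=z(u)-L(u)$, we obtain
$$z(\bar v)+\mu z(u)\ge W+\mu(L(u)+\varepsilon)\quad\text{for all }z\in C.\tag{3.2}$$
Define
$$t=\frac1{1+\mu},\qquad u^+=u+t(\bar v-u),\qquad \beta=(1-t)(W-L(u)-\varepsilon).\tag{3.3}$$
This step ends at a point where $\bar z$ is active, so the bound (3.1) remains available to the next iteration.

**Lemma 3.1:** Let $u,\bar v\in K$, $\bar z\in C_\varepsilon(u)$, $W\in\mathbb R$ and $\mu\ge0$ satisfy (3.1) and (3.2). Then $G_K(u^+)\le\beta$. If β > 0, then $G=G_K(u)$ and the gain $d=L(u^+)-L(u)$ satisfy $\varepsilon<d<G$ and
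$$\beta\le(G-d)(1-\varepsilon/d)\le(\sqrt G-\sqrt\varepsilon)^2.\tag{3.4}$$

*Proof:* Multiplying (3.2) by $t$ gives
$$z(u^+)\ge tW+(1-t)(L(u)+\varepsilon)\quad\text{for all }z\in C.$$
The column $\bar z$ satisfies the reverse inequality, since $\bar z(\bar v)\le W$ and $\bar z(u)\le L(u)+\varepsilon$. So $\bar z$ is active at $u^+$, and the right side equals $L(u^+)$. Therefore
$$G_K(u^+)\le W-L(u^+)=\beta,\qquad d=\varepsilon+t(W-L(u)-\varepsilon).$$

Suppose β > 0. Then $t<1$, $d>\varepsilon$ and $\beta=(1/t-1)(d-\varepsilon)$. Let $z\in C_0(u)$ attain $G_K(u)$. Then $L(u^+)\le z(u^+)\le L(u)+tG$, so $d\le tG<G$. Substituting $1/t\le G/d$ gives the first inequality in (3.4). The middle expression equals $G+\varepsilon-d-G\varepsilon/d$, and $d+G\varepsilon/d\ge2\sqrt{G\varepsilon}$. ∎

The point $u^+$ maximizes $L$ on $u+t(K-u)$. It is therefore a contracting-point step in the sense of Doikov and Nesterov (2020), with the contraction factor supplied by the cap.

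## 4. AN ASCENT ALGORITHM AND ITS FINITE TERMINATION

**The Cap Algorithm**

*Step 0.* Take a compact convex set $K$ and $u_1\in K$. Set $k=1$.

*Step 1.* (Direction) Obtain $C_\varepsilon(u_k)$ and solve (DF2).

*Step 2.* (Step) Compute $u_{k+1}=u^+$ and β from (3.3). If β = 0, stop and return $u_{k+1}$. Otherwise increase $k$ by one and return to Step 1.

For (D1), one takes $K=K(u_1)$.

**Theorem 4.1:** Suppose $G_K(u_1)\le\Gamma$, where Γ > 0.

(i) The algorithm returns a maximizer of $L$ on $K$ within $\lceil\sqrt{\Gamma/\varepsilon}\,\rceil$ iterations. If it has not stopped after $n$ iterations, then $L_K^*-L(u_{n+1})\le(\sqrt\Gamma-n\sqrt\varepsilon)^2$.

(ii) If also $L_K^*-L(u_1)\le\Delta$, where $0<\Delta\le\Gamma$, then the number of iterations is at most
$$\min\Big\{\lceil\Delta/\varepsilon\rceil,\ \big\lceil\sqrt{(\Delta/\varepsilon)\ln(\Gamma/\Delta)}\,\big\rceil+\big\lceil\sqrt{\Delta/\varepsilon}\,\big\rceil\Big\}.$$

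*Proof:* Write $G_k=G_K(u_k)$. By Lemma 3.1, β is never negative, and β = 0 implies that $u_{k+1}$ is a maximizer.

Suppose iterations $1,\dots,n$ do not stop. Then $G_k>\varepsilon$ and $\sqrt{G_{k+1}}\le\sqrt{G_k}-\sqrt\varepsilon$ for $k\le n$. This gives $n<\sqrt{\Gamma/\varepsilon}$ and the error bound in (i).

In (ii), the gains satisfy $d_k>\varepsilon$ and $\sum d_k\le\Delta$, so $n<\Delta/\varepsilon$. By (3.4) and the Cauchy–Schwarz inequality,
$$G_{n+1}\le\Gamma\exp\Big(-\sum_{k\le n}\varepsilon/d_k\Big)\le\Gamma\exp(-\varepsilon n^2/\Delta).$$
Once the right side is at most Δ, apply (i) with Δ in place of Γ. ∎

Richtárik and Li (2026) use a similar averaging argument for Euclidean balls.

If an ε-optimal point is enough, the intercepts are not needed, and only the line search has to change. The quotient below is the classical one that defines the ε-directional derivative (Hiriart-Urruty and Lemaréchal, 1993).

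**Theorem 4.2:** Run the 1987 algorithm with $X=C$ and no stored columns, but choose the step $t\in(0,1]$ to maximize
$$\frac{L(u_k+t(v_k-u_k))-L(u_k)-\varepsilon}{t}.\tag{4.1}$$
Let $G_{K(u_1)}(u_1)\le\Gamma$, where Γ > 0. Then an ε-optimal iterate is reached within $N=\lceil\sqrt{\Gamma/\varepsilon}\,\rceil$ iterations.

*Proof:* Suppose not. Consider an iteration $k\le N$, and write $u,\bar v,w$ for $u_k,v_k,w_k$. By the minimax theorem, some $\bar z\in C_\varepsilon(u)$ has $\bar z(v)-\bar z(u)\le w$ on $K(u)$. So (3.1) holds with $K=K(u)$ and $W=L(u)+\varepsilon+w$. In particular $L^*\le W$, so $w>0$ and the algorithm does not stop.

The number $w$ is the minimum of $z(\bar v)-z(u)$ over $z\in C$ subject to the strictly feasible constraint $z(u)\le L(u)+\varepsilon$. Hence the concave dual function
$$\psi(\nu)=\min_{z\in C}\,[z(\bar v)+(\nu-1)z(u)]-\nu(L(u)+\varepsilon)$$
attains the maximum value $w$ on $\nu\ge0$. For $0<t\le1$, $\psi(1/t)$ is the quotient (4.1).

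If the chosen step is $t=1$, then $\psi(\nu)=w$ for some $\nu\le1$. Every column then satisfies $z(\bar v)\ge w+L(u)\ge L^*-\varepsilon$. So $u_{k+1}=\bar v$ is ε-optimal, contrary to assumption.

Thus $t<1$, and $1/t$ is a local, hence global, maximizer of ψ. This gives (3.2) with $\mu=1/t-1$. Lemma 3.1 applies, and β > 0 because $u_{k+1}$ is not optimal. Since $L$ increases, $K(u_{k+1})\subseteq K(u_k)$. The numbers $G_k=G_{K(u_k)}(u_k)$ therefore satisfy $G_k>\varepsilon$ and $\sqrt{G_{k+1}}\le\sqrt{G_k}-\sqrt\varepsilon$ for all $k\le N$. This forces $N<\sqrt{\Gamma/\varepsilon}$, a contradiction. ∎

We next treat Lipschitz duals. Fix $2\le p<\infty$, and let $\mathcal L_p(M,R)$ be the class of problems with two properties: every column has slope of dual norm at most $M$, and (D1) has a solution in $B=\{u\ge0:\|u\|_p\le R\}$.

We use the following mirror descent bound (Nemirovski and Yudin, 1983). Let $K$ be a compact convex subset of an $\ell_p$ ball of radius $r$. Then $n\ge1$ evaluations of $L$ and of a subgradient in $K$ give a point of $K$ with error at most $\kappa_pMr\,n^{-1/p}$, where $\kappa_p$ depends only on $p$.

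Such a point may still have a large gap $G_K$. The next lemma converts a small error into a small gap.

**Lemma 4.3:** Let $y\in K$, and let $u$ maximize $L$ on $K'=(y+K)/2$. Then $G_K(u)\le L_K^*-L(y)$.

*Proof:* By the minimax theorem, some column $z$ has $\max_{K'}z=L(u)$. This column is active at $u$. For $v\in K$,
$$z(v)=2z\big((y+v)/2\big)-z(y)\le2L(u)-L(y).$$
Hence $G_K(u)\le L(u)-L(y)\le L_K^*-L(y)$. ∎

**Theorem 4.4:** Let $MR\ge\varepsilon$. Given $p$, $M$ and $R$, every problem in $\mathcal L_p(M,R)$ can be solved exactly with $O\big((MR/\varepsilon)^{p/(2p+1)}\big)$ caps. The constant depends only on $p$.

*Proof:* Put $N=(MR/\varepsilon)^{p/(2p+1)}$, so that $MRN^{-1/p}=\varepsilon N^2$. Put $I=\lceil\log_2(2MR/\varepsilon)\rceil$ and $K^0=B$.

For $i=0,\dots,I-1$, run $\lceil2^{-i}N\rceil$ steps of mirror descent on $K^i$ to obtain $y^i$, and set $K^{i+1}=(y^i+K^i)/2$. The set $K^i$ lies in a ball of radius $2^{-i}R$. So the error of $y^i$ on $K^i$ is at most
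$$\kappa_pM2^{-i}R\,(2^{-i}N)^{-1/p}\le\kappa_p2^{-i/2}\varepsilon N^2.$$

On $K^I$ every gap is at most $2^{1-I}MR\le\varepsilon$, so one iteration of the cap algorithm finds a maximizer there. For $i=I-1,\dots,0$, run the cap algorithm on $K^i$ from the maximizer on $K^{i+1}$. By Lemma 4.3 and Theorem 4.1, this takes at most $1+\sqrt{\kappa_p}\,2^{-i/4}N$ calls. The last run solves (D1), and the total number of calls is $O(N+I)=O(N)$. ∎

The shrinking phase resembles the recursive regularization of Allen-Zhu (2018).

## 5. LOWER BOUNDS

We allow algorithms more than Section 4 uses. Fix an integer $q\ge1$. In one *round*, an algorithm names a linear subspace $E$ of dimension at most $q$ and receives $C_\varepsilon(u)$ for every nonnegative $u\in E$. With $q=2$, one round covers an exact line search and the cap at the point found. After $n$ rounds the algorithm outputs $\hat u\ge0$. It may randomize, and its memory and computation are unlimited.

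We begin with a staircase of hidden columns, as in Nemirovski (1994) and Carmon et al. (2020). A staircase alone does not conceal them from a cap. However far a column lies above $L(u)$, some mixture of it with an active column belongs to $C_\varepsilon(u)$. We therefore add the corresponding mixtures for all columns that *could* be hidden. They play a role similar to the wall function of Bubeck et al. (2019). They also lower $L^*$, and the loss reproduces the factor $1-\varepsilon/d$ in (3.4).

The construction uses the following data, all known to the algorithm:

* the set $B=\{u\ge0:\|u\|_p\le R\}$, where now $1\le p<\infty$, and numbers $s,\eta>0$;
* a compact convex set $P_0$ of affine functions, all nonnegative at 0, whose minimum is negative at every $u\ge0$ outside $B$;
* levels $0=c_1<\dots<c_{n+1}\le D$ and weights $0<\theta_k\le1$ such that
$$\theta_k(c_{k+1}-c_k-\eta)\ge\varepsilon,\qquad k=1,\dots,n.\tag{5.1}$$

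Draw $j_1,\dots,j_{n+1}$ independently and uniformly from $\{1,\dots,m\}$. Define the hidden columns and the sets of candidates by
$$y_k(u)=c_k+s[u]_{j_k},\qquad A_k=\{u\mapsto c+au:\ c_k\le c\le D,\ a\ge0,\ \|a\|_1\le s\}.$$
For $k=1,\dots,n$, let
$$Q_k=\operatorname{conv}(P_{k-1}\cup\{y_k\}),\qquad P_k=\operatorname{conv}\big(Q_k\cup[(1-\theta_k)Q_k+\theta_kA_{k+1}]\big).$$
The instance is $X=C=\operatorname{conv}(P_n\cup\{y_{n+1},D\})$, where $D$ stands for the constant function. Note that $L(0)=0$ and $L^*\le D$. The set $P_k$ depends only on $j_1,\dots,j_k$.

**Lemma 5.1:** Let $1\le k\le n$ and $u\ge0$, and suppose that $\ell=\min_{z\in Q_k}z(u)\le c_k+\eta$. Then $C$ and $P_k$ have the same cap at $u$.

*Proof:* The sets $A_i$ are convex and decreasing, $y_i\in A_i$, and $D\in A_{n+1}$. Hence
$$Q_k\subseteq P_k\subseteq C\subseteq\operatorname{conv}(Q_k\cup A_{k+1}).$$
Write $z\in C$ as $(1-\lambda)z'+\lambda z''$ with $z'\in Q_k$, $z''\in A_{k+1}$ and $0\le\lambda\le1$. Since $z''(u)\ge c_{k+1}$, (5.1) gives
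$$z(u)\ge\ell+\lambda(c_{k+1}-\ell)\ge\ell+\lambda\varepsilon/\theta_k.$$
So $C$ and $P_k$ both have minimum ℓ at $u$. If $z\in C_\varepsilon(u)$, then $\lambda\le\theta_k$. In that case $z$ lies between $z'$ and $(1-\theta_k)z'+\theta_kz''$, so it belongs to $P_k$. ∎

**Lemma 5.2:** For every algorithm with $n$ rounds,
$$\Pr\big[L(\hat u)>c_{n+1}+\eta\big]\le(n+1)\,sqR\,m^{-1/p}/\eta.$$

*Proof:* Let $E$ be a subspace of dimension at most $q$. By Auerbach's lemma, $E$ has a basis of vectors $e^i$ with $\|e^i\|_p=1$ in which every coefficient of $u\in E$ has absolute value at most $\|u\|_p$. Thus
$$\max_{u\in E\cap B}[u]_j\le R\sum_i|[e^i]_j|.$$
By Hölder's inequality, the mean of the right side over $j$ is at most $qRm^{-1/p}$. Call $j$ *bad for* $E$ if $s[u]_j>\eta$ for some $u\in E\cap B$. By Markov's inequality, the fraction of bad indices is at most $sqRm^{-1/p}/\eta$.

Fix the random choices of the algorithm. Consider a simulated run in which round $k$ is answered with the caps of $P_k$. Let $E_k$ be the subspace named in round $k$, and let $E_{n+1}$ be the span of the output. Then $E_k$ depends only on $j_1,\dots,j_{k-1}$. Except with the stated probability, therefore, no $j_k$ is bad for $E_k$.

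Assume this event, and take a nonnegative $u\in E_k$. If $u\in B$, then $y_k(u)\le c_k+\eta$. Otherwise some column of $P_0$ is negative at $u$. For $k\le n$, Lemma 5.1 shows that the simulated answers are the true ones, so the two runs coincide. The case $k=n+1$ gives $L(\hat u)\le c_{n+1}+\eta$. ∎

**Lemma 5.3:** Suppose that $y_1,\dots,y_{n+1}$ and all columns of $P_0$ are at least $U$ at some $u^*\ge0$. Put $U_1=U$ and
$$U_{k+1}=(1-\theta_k)U_k+\theta_kc_{k+1}.$$
If $U_k\ge c_{k+1}$ for all $k\le n$, then $L^*\ge\min\{U_{n+1},D\}$.

*Proof:* The sequence $U_k$ is nonincreasing. If the columns of $P_{k-1}$ are at least $U_k$ at $u^*$, then so are those of $Q_k$. The columns of $P_k$ are then at least $U_{k+1}$ there. The claim follows by induction. ∎

**Theorem 5.4:** Fix $q,n\ge1$ and ξ > 0. In each case below, for all sufficiently large $m$, there is a distribution of problems on which every algorithm with $n$ rounds has the stated error with probability at least $1-\xi$.

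(i) Let $n<\sqrt{\Gamma/\varepsilon}$. The problems are linear programs with a known Slater column and $G_{K(0)}(0)\le\Gamma$, and
$$L^*-L(\hat u)\ge(\sqrt\Gamma-n\sqrt\varepsilon)^2-\xi.$$

(ii) Let $\Gamma\ge4\Delta>0$ and $n\le\frac18\min\{\Delta/\varepsilon,\sqrt{(\Delta/\varepsilon)\ln(\Gamma/\Delta)}\}$. The problems are as in (i), they satisfy $L^*-L(0)=\Delta$, and $L^*-L(\hat u)\ge\Delta/4$.

(iii) Let $2\le p<\infty$ and $n+1\le(MR/(16\varepsilon))^{p/(2p+1)}$. The problems belong to $\mathcal L_p(M,R)$, and
$$L^*-L(\hat u)\ge\frac{MR}{16(n+1)^{1/p}}>\varepsilon.$$

*Proof:* In each case $s$, $R$ and η will not depend on $m$. The probability in Lemma 5.2 is therefore at most ξ for large $m$.

For (i) and (ii), take $p=R=1$, $s=(n+1)\Gamma$ and a number $0<U<\Gamma$. Let $P_0$ be the segment between
$$z_0(u)=\frac{U\Gamma}{\Gamma-U}\Big(1-\sum_j[u]_j\Big)\qquad\text{and}\qquad z_1(u)=\Gamma\sum_j[u]_j.$$
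Then $C$ is a polytope, $z_0$ is a Slater column, and $K(0)=B$. The column $z_1$ is active at 0, so $G_{K(0)}(0)\le\Gamma$. Let $u^*$ be $U/s$ times the sum of the $n+1$ unit vectors with indices $j_1,\dots,j_{n+1}$. Then $z_0(u^*)=z_1(u^*)=U$, and $y_k(u^*)\ge U$ for all $k$.

(i) Put $\varepsilon'=\varepsilon+\eta$ and $r_k=\sqrt U-(k-1)\sqrt{\varepsilon'}$. For $U$ near Γ and small η, we have $r_{n+1}>0$. Choose
$$c_{k+1}=c_k+r_k\sqrt{\varepsilon'},\qquad\theta_k=\sqrt{\varepsilon'}/r_k,\qquad D=U.\tag{5.2}$$
Then $\theta_k<1$, and the left side of (5.1) is $\varepsilon'-\theta_k\eta\ge\varepsilon$.

We claim that $U_k-c_k=r_k^2$. This holds for $k=1$. If it holds for $k$, then
$$U_k-c_{k+1}=r_kr_{k+1}>0,\qquad U_{k+1}-c_{k+1}=(1-\theta_k)r_kr_{k+1}=r_{k+1}^2.$$
In particular $c_{n+1}\le U_{n+1}\le D$. Lemmas 5.2 and 5.3 now give
$$L^*-L(\hat u)\ge r_{n+1}^2-\eta.\tag{5.3}$$
The right side tends to $(\sqrt\Gamma-n\sqrt\varepsilon)^2$ as $U\to\Gamma$ and $\eta\to0$.

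(ii) Choose
$$U=\frac\Gamma2,\quad D=\Delta,\quad c_k=\frac{(k-1)\Delta}{2n},\quad\eta=\frac\Delta{4n},\quad\theta_k=\theta=\frac{4n\varepsilon}\Delta\le\frac12.$$
Then (5.1) holds with equality. Since $1-\theta\ge e^{-2\theta}$, every $U_k$ is at least
$$\frac\Gamma2\,e^{-8n^2\varepsilon/\Delta}\ge\frac\Delta2\,(\Gamma/\Delta)^{7/8}\ge\Delta.$$
Lemma 5.3 gives $L^*=\Delta$, and Lemma 5.2 gives $L(\hat u)\le3\Delta/4$.

(iii) Take $s=M$. Let $P_0$ consist of the functions $MR-au$, where $a\ge0$ has dual norm at most $M$. Their minimum at $u\ge0$ is $M(R-\|u\|_p)$. All slopes in $C$ have dual norm at most $M$, and $L(u)<L(0)$ for nonnegative $u\notin B$. So the problem belongs to $\mathcal L_p(M,R)$.

Put $U=MR/(2(n+1)^{1/p})$. Let $u^*$ equal $U/M$ on the indices $j_1,\dots,j_{n+1}$ and zero elsewhere. Then $\|u^*\|_p\le R/2$, so the $y_k$ and the columns of $P_0$ are all at least $U$ at $u^*$.

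The condition on $n$ says that $U\ge8(n+1)^2\varepsilon$. Use (5.2) with η = ε. Then $r_{n+1}\ge\sqrt U/2$, and (5.3) gives an error of at least $U/4-\varepsilon\ge U/8>\varepsilon$. ∎

Parts (i) and (ii) match the two parts of Theorem 4.1. Part (iii) matches both Theorem 4.4 and the mirror descent bound.

## 6. TWO FEATURES OF THE ORIGINAL ALGORITHM

The first result shows the cost of replacing the cap by a discrete set $X_\varepsilon(u)$. It needs only the classical staircase.

**Theorem 6.1:** Suppose that a round returns only the columns of $X_\varepsilon(u)$ in place of each cap. Fix $q\ge1$, $1\le n<\Gamma/\varepsilon$ and ξ > 0. For sufficiently large $m$, there is a distribution of problems with $|X|\le n+3$, a known Slater column and $G_{K(0)}(0)\le\Gamma$, on which every algorithm with $n$ rounds has error at least $\Gamma-n\varepsilon-\xi$ with probability at least $1-\xi$.

*Proof:* Take $B$, $s$, $z_0$, $z_1$ and $u^*$ as in the proof of Theorem 5.4(i). Let $c_k=(k-1)(\varepsilon+2\eta)$ and $X=\{z_0,z_1,y_1,\dots,y_{n+1}\}$. Then $L^*\ge L(u^*)\ge U$.

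If $u\ge0$ and $L(u)\le c_k+\eta$, then no $y_i$ with $i>k$ lies in $X_\varepsilon(u)$. Use this fact in place of Lemma 5.1, and simulate round $k$ with the columns $z_0,z_1,y_1,\dots,y_k$. The proof of Lemma 5.2 then gives $L(\hat u)\le n(\varepsilon+2\eta)+\eta$ with the required probability. Take $U$ near Γ and η small. ∎

The second result shows that an exact line search loses the square root, even with the full ε-subdifferential and exact level sets.

**Theorem 6.2:** For $0<\varepsilon\le1/64$, there are five columns with $m=2$, and a starting point with $G_{K(u_1)}(u_1)\le5/2$, for which the 1987 algorithm has
$$L^*-L(u_k)\ge\tfrac12\qquad\text{for all }k\le1/(64\varepsilon).$$
This holds for every choice of stored columns, whether $X$ consists of the five columns or of their convex hull.

*Proof:* Use the coordinates $\sigma=[u]_1+[u]_2$ and $\tau=[u]_1-[u]_2$, in which the orthant is $|\tau|\le\sigma$. Take the columns $\sigma\pm\tau/4$, $\sigma\pm2\tau+14\varepsilon$ and $z_0=2-\sigma$. Then
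$$L=\min\{\sigma-\chi(\tau),\ 2-\sigma\},\qquad\chi(\tau)=\max\{|\tau|/4,\ 2|\tau|-14\varepsilon\}.$$
Here $L^*=1$, and χ has its kinks at $0$ and $\pm8\varepsilon$. Start at $\sigma=\tau=8\varepsilon$. The active column $\sigma-\tau/4$ shows that the gap is at most 5/2.

Suppose an iterate $u$ has $\tau=8\varepsilon$ and $8\varepsilon\le\sigma\le1/2$, so that $L(u)=\sigma-2\varepsilon$. Write $v-u=(\delta,-r)$ in these coordinates. Every $v\in K(u)$ satisfies
$$\delta\le\delta_0:=2-2\sigma+2\varepsilon,\qquad r\le2+2\varepsilon,$$
and $1\le\delta_0\le2$. Let $v^0$ be the point with $\delta=\delta_0$ and $r=r_0:=\delta_0/2+16\varepsilon$. Substitution gives $v^0\ge0$ and $L(v^0)=L(u)$. By (2.1), $v^0$ is feasible for (DF1).

We claim that the objective of (DF1) is at most $\delta+\gamma r$, with equality at $v^0$. Here γ = 1/4 for discrete $X$, and γ = 1/8 for convex $X$.

* For discrete $X$, only the two active columns belong to $X_\varepsilon(u)$. The objective is $\min\{\delta+r/4,\ \delta+2r\}$, which gives the claim.
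* For convex $X$, the cap contains the column $\sigma-\tau/8$, which gives the upper bound. Every $h\in\partial_\varepsilon L(u)$ makes $h(v^0-u)$ at least the quotient (4.1) in the direction $v^0-u$. At $t=8\varepsilon/r_0$, that quotient equals $\delta_0+r_0/8$.

Every solution of (DF1) therefore has $\delta+\gamma r\ge\delta_0+\gamma r_0$, and the algorithm does not stop. Since $\delta\le\delta_0$, it follows that
$$r\ge r_0>\delta/2,\qquad\delta\ge1-(r-r_0)/4\ge5/8>r/4.$$

Along the search segment, $\sigma-\chi(\tau)$ has the successive slopes $\delta+r/4>0$, $\delta-r/4>0$ and $\delta-2r<0$. Its unique maximum is at $\tau=-8\varepsilon$, with step $16\varepsilon/r<1$. There σ has increased by $16\varepsilon\delta/r<32\varepsilon$, so $\sigma\le1$ and $L=\sigma-\chi(\tau)$. Since $L\le\sigma-\chi(\tau)$ everywhere, this point is the next iterate.

By symmetry in τ, the argument repeats as long as $\sigma\le1/2$. Hence $u_k$ has $\sigma\le32k\varepsilon\le1/2$, and so $L(u_k)\le1/2$, for all $k\le1/(64\varepsilon)$. ∎

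On the convex version of this example, the step (4.1) reaches an ε-optimal point within $\lceil\sqrt{5/(2\varepsilon)}\,\rceil$ iterations, and the cap algorithm reaches the optimum within the same number. The worst-case count of the 1987 scheme can thus be reduced from order at least Γ/ε to $\lceil\sqrt{\Gamma/\varepsilon}\,\rceil$. By Theorem 5.4, no further reduction holds uniformly in the dimension. We have not determined the best count for a fixed, small number of multipliers.
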